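# The Cost of Reliable KL Divergence Estimation with Discriminators in a Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminator-based estimators of the Kullback–Leibler (KL) divergence are attractive because their cost is linear in the number of samples $m$. When the log density ratio lies in a ball of a Reproducing Kernel Hilbert Space (RKHS), the best possible error is of order $m^{-1/2}$. However, standard random feature methods need about $m^{3/2}$ feature evaluations to reach it. In this paper we determine how many are necessary. We 1) construct an estimator with error $O(m^{-1/2})$ that makes $O(m^{5/4})$ evaluations, in any dimension and for any bounded feature map, 2) prove that the exponent $5/4$ is optimal among all adaptive algorithms, so that the best worst-case rate at linear cost is $m^{-2/5}$ up to logarithms, 3) give the optimal cost, up to logarithms, for every distribution of the random features, and 4) show that estimating the divergence is polynomially cheaper than training an equally accurate discriminator. The estimator extrapolates from three undertrained discriminators. The lower bound hides a noisy Forrelation problem inside the density ratio.

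## 1 Introduction

Variational methods estimate a KL divergence by training a discriminator to separate two samples. Nguyen et al. [2] showed that an RKHS discriminator can attain the parametric rate, but their convex program handles all the data together. Neural estimators [3] run on minibatches at linear cost, but their output can fluctuate widely.

Ghimire, Masoomi and Dy [1] set out to obtain both advantages. They write the discriminator as $f(x)=\int g(w)\psi(x,w)\,d\tau(w)$, penalize the norm of $g$, and evaluate the integral by sampling $w$. With a fixed number of sampled features, the cost is $O(m)$. Their finite-sample analysis concerns the exact integral and one term of the error. It leaves the underlying question open: can an RKHS estimator have linear cost and optimal accuracy at once?

We answer this question by counting evaluations of $\psi$. Suppose that $\tau$ has no atoms. Accuracy $\epsilon$ takes $\epsilon^{-2}$ samples, and approximating the discriminator takes $\epsilon^{-1}$ features, so the direct approach costs $\epsilon^{-3}$. This cost is unavoidable if one wants an accurate discriminator. If one wants only the divergence, we show that the optimal cost is $\epsilon^{-5/2}$, up to logarithms.

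Linear cost is therefore impossible in general. It becomes possible when $\tau$ is sufficiently concentrated. For weights $\tau\{j\}\propto j^{-\alpha}$, the transition is at $\alpha=3/2$.

## 2 Related Work

The statistical error of variational estimators is studied in [2, 4], without a restriction on computation. Bach [5] gives closed-form estimators for linear feature models. The closest algorithmic guarantee we know is due to Foss and Lamperski [6]. Under a smoothness assumption, they obtain error $O(D^{-1/2}+T^{-1/3})$ with $D$ random features and $T$ steps, which amounts to $\epsilon^{-5}$ evaluations. For kernel regression, about $\sqrt m$ random features [7] or Nyström landmarks [8] suffice, giving the familiar count $m^{3/2}$.

Lower bounds are known for *learning* from few kernel evaluations [9] or few attributes [10]. Our Theorem 3 is an analogue of the bound in [10]. These results do not apply to estimating a single number. Kong and Valiant [11] showed that the best achievable risk can be estimated from fewer samples than learning requires, under assumptions on the covariates. Our separation concerns computation and makes no assumption on the feature covariance.

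We use several existing ideas. The telescoping sum is multilevel Monte Carlo [12]. Extrapolation in the size of an ensemble has been used for squared prediction risk [13]. Weighted combinations of estimators [14] and independently fitted nuisance functions [15] are established ways to reduce bias. Forrelation comes from quantum query complexity [16], and the reduction of a distinguishing bound to second derivatives along a Gaussian path follows [17, 18].

## 3 Reproducing Kernel Hilbert Space

Let $\tau$ be a Borel probability measure on a Polish space $\mathcal W$, and let $\psi:\mathcal X\times\mathcal W\to[-1,1]$ be measurable. The ball of radius $R>0$ in the RKHS of the kernel $K(x,t)=\int\psi(x,w)\psi(t,w)\,d\tau(w)$ is [19, Appendix A]

$$B_R=\Big\{\int g(w)\psi(\cdot,w)\,d\tau(w):\ \|g\|_{L_2(\tau)}\le R\Big\}.$$

Its members are bounded by $R$. Let $\tau_0$ be the mass of the non-atomic part of $\tau$. For $s\ge1$, define the *effective number of features*

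$$d(s)=s\tau_0+\sum_{\text{atoms }w}\min\{1,\ s\,\tau\{w\}\}.$$

The expected number of distinct values among $s$ draws from $\tau$ is at most $d(s)$. We have $1\le d(s)\le s$, with $d(s)=s$ when there are no atoms. The function $d(s)$ is nondecreasing, and $d(s)/s$ is nonincreasing.

## 4 Problem Formulation and Contribution

**Variational Objective:** We observe independent samples $X_i\sim P$ and $Y_i\sim Q$. Write $f^*=\log(dP/dQ)$ and $KL=E_Pf^*$, and suppose that $|f^*|\le R$. The pair $(P,Q)$ is *well specified* if $f^*$ agrees $Q$-almost everywhere with a member of $B_R$.

Fix a smooth, compactly supported function $\chi$ with $\chi(t)=t$ for $|t|\le R+1$. We score a discriminator $f$ by a clipped form of the objective in [2]:

$$T[f](x,y)=f(x)-e^{\chi(f(y))}+1,\qquad J(f)=E_{P\otimes Q}\,T[f].$$

Then $J(f^*)=KL$.

Throughout, $c$ and $C$ are positive constants that depend only on $R$. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $L_2(Q)$ and $L_4(Q)$. They are equivalent to the corresponding norms under $P$.

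**Cost of an Estimator:** A *query* names a sample point and any $w\in\mathcal W$, and returns the value of $\psi$ there. An estimator knows $\psi$, $\tau$ and $R$, and sees the data through queries. It may be randomized and adaptive, and it may use any number of samples. Let $N_\psi(\epsilon)$ be the smallest query budget with which some estimator has error at most $\epsilon$, with probability at least $3/4$, on every well-specified pair.

**Sources of Error:** Let $\bar J$ be the mean of an estimate $\widehat{KL}$ given its trained discriminators. Adapting the terminology of [1],

$$\widehat{KL}-KL=\underbrace{\widehat{KL}-\bar J}_{\text{deviation from the mean}}+\underbrace{\bar J-KL}_{\text{discriminator-induced error}}.\tag{1}$$

With $1/\epsilon$ features, the direct way of making either term $O(\epsilon)$ takes $\epsilon^{-3}$ queries. Both costs must be reduced.

**Summary of Technical Contributions:** For every $\tau$ we prove that, up to factors logarithmic in $1/\epsilon$,

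$$\sup_\psi N_\psi(\epsilon)\ \asymp\ \frac1{\epsilon^2}+\frac{d(1/\epsilon)^{3/2}}{\epsilon}.\tag{2}$$

The supremum ranges over all domains $\mathcal X$ and feature maps bounded by one. Section 5 constructs the estimator, and Section 6 bounds its error and cost. Section 7 proves the matching lower bound and the separation from training.

## 5 Constructing the Estimator

**A Discriminator of Width $s$:** Draw $w_1,\dots,w_s$ from $\tau$. For each distinct value $w$, of multiplicity $\nu_w$, define the feature $z_w(x)=\sqrt{\nu_w}\,\psi(x,w)$. The vector $z(x)$ satisfies $|z(x)|^2\le s$. Its dimension $D$, which is also its query cost, satisfies $ED\le d(s)$.

Define $\Phi$ by $\Phi''=e^\chi$, $\Phi'(0)=1$ and $\Phi(0)=0$. Then $\Phi'(t)=e^t$ on $[-R,R]$, and everywhere $c\le\Phi''\le C$ and $|\Phi'''|\le C$. Given $n$ sample pairs, set $f_s=z^\top\hat\beta$, where $\hat\beta$ minimizes

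$$\mathcal L(\beta)=\frac1n\sum_{i=1}^n\Big[\Phi\big(z(Y_i)^\top\beta\big)-z(X_i)^\top\beta\Big]+\frac12|\beta|^2.\tag{3}$$

The last term is a Monte Carlo version of the penalty $\lambda\|g\|^2_{L_2(\tau)}$ of [1], with $\lambda=1/(2s)$.

**Extrapolation:** Take three independent copies of $f_s$, each with its own features and samples. For nonempty $S\subseteq\{1,2,3\}$, let $f_S$ be the average of the copies indexed by $S$. Define

$$\gamma_S=\tfrac16,\ -\tfrac43,\ \tfrac92\qquad\text{for }|S|=1,\ 2,\ 3.$$

For each $i\in\{1,2,3\}$ these weights satisfy

$$\sum_S\gamma_S=1,\qquad \sum_{S\ni i}\frac{\gamma_S}{|S|^2}=\tfrac16-\tfrac23+\tfrac12=0,\qquad \sum_{S\ni i}\frac{\gamma_S}{|S|^3}=\tfrac16-\tfrac13+\tfrac16=0.\tag{4}$$

**The Estimator:** Let $r=2^\ell\ge2$. The target accuracy is of order $1/r$. Put

$$\bar d=\sum_{k=0}^{\ell}d(2^k),\qquad n=\big\lceil r\sqrt{\bar d}+r^{5/4}\big\rceil,\qquad m_k=n+(k+1)^2\,2^{-k}r^2.$$

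1. Train $f_1,f_2,f_4,\dots,f_{r/2}$ and three copies of $f_r$ independently, each on $n$ pairs.
2. Set $T_{-1}=0$ and $T_k=T[f_{2^k}]$ for $0\le k<\ell$. Using the copies of $f_r$, set $T_\ell=\sum_S\gamma_S\,T[f_S]$.
3. For $k=0,\dots,\ell$, average $T_k-T_{k-1}$ over $m_k$ fresh pairs. Return the sum $\widehat{KL}$ of these averages.

The widest discriminators are trained and evaluated on only $O(r^{3/2})$ of the roughly $r^2$ samples.

## 6 Error Analysis and Control

**Assumptions:** The analysis uses only the two conditions already introduced.

A1. The features satisfy $|\psi|\le1$.

A2. The log density ratio satisfies $|f^*|\le R$.

We allow misspecification and measure it by $a=\inf_{f\in B_R}\|f-f^*\|^2$.

### 6.1 Bounding the Discriminator-Induced Error

We first split the error of a discriminator into two parts. The larger part is nearly orthogonal to any fixed function.

**Lemma 1.** *Let $n\ge s^{5/4}$ and $\Delta=1/s+s\,d(s)/n^2+a$. Then $f_s-f^*=u+v$, where*

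*(i) $E\big[(E_P[uh])^2\big]\le C\|h\|^2/n$ for every fixed $h\in L_2(Q)$;*

*(ii) $E\|u\|^2\le C\,d(s)/n$;*

*(iii) $E\|u\|_4^4+E\|v\|^2\le C\Delta$.*

*Proof Sketch.* The function $u$ is the linear response of the minimizer of (3) to sampling noise, so it is an average of independent centered terms. Strong convexity bounds the remainder $v$ by a gradient that we compute explicitly. Appendix A.1 contains the complete proof. ∎

Without atoms, $s=r$ and $n\asymp r^{3/2}$ give only $E\|f_r-f^*\|^2\le C(r^{-1/2}+a)$. Extrapolation improves $r^{-1/2}$ to $r^{-1}$ in the estimated value.

**Lemma 2.** *In the setting of Lemma 1,*

$$E\Big|KL-\sum_S\gamma_SJ(f_S)\Big|\le C\Big(\Delta+\frac{\sqrt{d(s)}}n\Big).$$

*Proof.* Write $\Psi=e^\chi$. Its derivatives are bounded, and they all equal $e^t$ for $|t|\le R$. Expand first in $v$ and then in $u$, and use $2u^2|v|\le u^4+v^2$. For $|t|\le R$ and all real $u,v$, this gives

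$$\Big|\Psi(t+u+v)-\Psi(t)-e^t(u+v)-e^t\Big(\frac{u^2}2+uv+\frac{u^3}6\Big)\Big|\le C(u^4+v^2).$$

Moreover, $KL-J(f^*+h)=E_Q[\Psi(f^*+h)-\Psi(f^*)-e^{f^*}h]$ for every $h\in L_2(Q)$. Let $u_i+v_i$ be the decomposition of the $i$-th copy. Then

$$KL-J(f_S)=\frac1{|S|^2}\sum_{i,j\in S}E_P\Big[u_i\Big(\frac{u_j}2+v_j\Big)\Big]+\frac1{6|S|^3}\sum_{i,j,k\in S}E_P[u_iu_ju_k]+\mathrm{Rem}_S,$$

where $E|\mathrm{Rem}_S|\le C\Delta$ by Lemma 1(iii).

Multiply by $\gamma_S$ and sum over $S$. By (4), every term whose indices are all equal cancels exactly.

Each remaining term contains a factor $u_i$ whose index appears nowhere else in that term. It therefore has the form $E_P[u_ih]$, with $h$ independent of $u_i$. Here $h$ is either $u_j/2+v_j$ or $u_ju_k$, so $E\|h\|^2\le C(d(s)/n+\Delta)$. Conditioning on $h$ and applying Lemma 1(i),

$$E\big|E_P[u_ih]\big|\le C\sqrt{\frac{d(s)}{n^2}+\frac\Delta n}\le C\Big(\frac{\sqrt{d(s)}}n+\Delta\Big),$$

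because $\Delta\ge1/n$. The number of terms is bounded by an absolute constant. ∎

### 6.2 Cost Control

**Theorem 1.** *Under A1 and A2, the estimator of Section 5 satisfies*

$$E\big|\widehat{KL}-KL\big|\le C\Big(\frac1r+a\Big).$$

*It uses at most $Cr^2$ samples. Its expected number of queries is at most*

$$C\Big(r\,\bar d^{\,3/2}+r^2\sum_{k=0}^\ell(k+1)^2\,2^{-k}d(2^k)\Big),\tag{5}$$

*which is at most $C\min\{r^{5/2},\ \ell^3(r^2+r\,d(r)^{3/2})\}$.*

*Proof.* The levels telescope, so $\bar J=\sum_S\gamma_SJ(f_S)$ in (1). Since $n^2\ge r^2d(r)$, Lemma 2 gives $E|\bar J-KL|\le C(1/r+a)$.

Next consider the deviation from the mean. The function $e^\chi$ is Lipschitz, and the weights $\gamma_S$ sum to one. Hence Lemma 1 gives

$$E\,\|T_k-T[f^*]\|^2_{L_2(P\otimes Q)}\le C\Big(2^{-k}+\frac{d(2^k)}n+a\Big),\qquad 0\le k\le\ell.$$

By the triangle inequality, the same bound holds for $T_k-T_{k-1}$. For $k=0$ this uses $|T[f^*]|\le C$. Given the discriminators, the averages in step 3 are independent. Therefore

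$$E(\widehat{KL}-\bar J)^2\le C\sum_{k=0}^\ell\frac{2^{-k}+d(2^k)/n+a}{m_k}\le C\Big(\sum_{k=0}^\ell\frac{1}{(k+1)^2r^2}+\frac{\bar d}{n^2}+\frac{(\ell+1)a}n\Big).$$

This is at most $C(r^{-2}+a/r)\le C(1/r+a)^2$, which proves the error bound.

Since $\bar d\le2r$, we have $n\le Cr^{3/2}$. The number of sample pairs is thus $(\ell+3)n+\sum_km_k\le Cr^2$.

The expected number of queries is at most $C\big(n\bar d+\sum_km_kd(2^k)\big)$. This gives (5), apart from a term $r^{5/4}\bar d$. That term is at most $r\bar d^{\,3/2}$ if $\bar d\ge\sqrt r$, and at most $r^2$ otherwise. The last assertion follows from $d(2^k)\le2^k$ and $\bar d\le\min\{2r,(\ell+1)d(r)\}$. ∎

To obtain a fixed budget, stop the estimator when it exceeds eight times its expected number of queries. Two applications of Markov's inequality then give error $C(1/r+a)$ with probability at least $3/4$.

**Remark (running time).** The arithmetic cost exceeds (5) by at most a factor $O(\log r)$, counting scalar function evaluations and draws from $\tau$ as unit operations. Indeed, (3) is 1-strongly convex and is an average of $n$ convex, $Cs$-smooth functions. For such an objective, SVRG [20] reduces the expected suboptimality by a factor $r^{-3}$ using $O((n+s)\log r)$ single-sample gradients, each costing $O(D)$. The suboptimality at $\beta=0$ is at most $2s$. The resulting mean squared error in $f_s$ is at most $4s^2r^{-3}\le4/s$, and it can be absorbed into $v$ in Lemma 1.

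The construction also works when only the kernel is available. Appendix A.2 proves the following.

**Corollary 1.** *Let $K$ be any measurable kernel with a separable RKHS and $K(x,x)\le1$. If $f^*$ has RKHS norm at most $R$, then $KL$ can be estimated with mean absolute error $Cm^{-1/2}$ from $m$ samples and $Cm^{5/4}$ evaluations of $K$.*

## 7 Optimality of the Estimate

### 7.1 Lower Bound for Estimation

Let $p\ge2$ be a power of two, and let $A$ be the normalized $p\times p$ Sylvester–Hadamard matrix. It is symmetric, its entries are $\pm p^{-1/2}$, and it satisfies $A^2=I$ and $\operatorname{tr}A=0$. For $b>0$ and $|t|\le1$, let $\pi_t=\mathcal N(0,b(I+tA))$. The endpoints $\pi_{\pm1}$ are supported on the two eigenspaces of $A$.

**Lemma 3.** *Suppose that a test adaptively chooses $j_1,\dots,j_N\in\{1,\dots,p\}$ and observes $\mu_{j_i}+\xi_i$, where the $\xi_i$ are independent standard Gaussians. Let $F(\mu)$ be its acceptance probability. Then*

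$$\big|E_{\pi_1}F-E_{\pi_{-1}}F\big|\le C\,bN\sqrt{\frac{\log p}p}.$$

*Proof.* We may fix the internal randomness of the test. The observations $o_1,\dots,o_N$ then have density proportional to $\exp\big(-\frac12\sum_i(o_i-\mu_{j_i})^2\big)$, where $j_i$ is a function of the earlier observations. Put $U_i=\sum_{k\le i}\xi_k\mathbf e_{j_k}$, where the $\mathbf e_j$ are the coordinate vectors. Differentiating under the integral,

$$\nabla^2F(\mu)=E_\mu\Big[\mathbf 1_{\rm accept}\Big(U_NU_N^\top-\sum_i\mathbf e_{j_i}\mathbf e_{j_i}^\top\Big)\Big].$$

Hence $\operatorname{tr}(A\nabla^2F)=E_\mu[\mathbf 1_{\rm accept}V]$, where

$$V=\sum_{i=1}^N\Big[2\xi_i(AU_{i-1})_{j_i}+A_{j_ij_i}(\xi_i^2-1)\Big].$$

The summands are martingale differences.

For fixed $j$, the variable $(AU_i)_j$ equals $p^{-1/2}\sum_{k\le i}\pm\xi_k$, and each sign is determined before $\xi_k$ is drawn. It therefore has law $\mathcal N(0,i/p)$, whatever the strategy. A union bound gives $E\max_j(AU_i)_j^2\le CN\log p/p$. Thus $EV^2\le CN^2\log p/p$, and for every $\mu$,

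$$|\operatorname{tr}(A\nabla^2F(\mu))|\le CN\sqrt{\log p/p}.$$

The function $F$ and its first two derivatives are bounded. For $|t|<1$, Gaussian integration by parts gives $\frac d{dt}E_{\pi_t}F=\frac b2E_{\pi_t}\operatorname{tr}(A\nabla^2F)$. Integrate over $t$ and use continuity at the endpoints. ∎

**Theorem 2.** *For every $\tau$ there is a single feature map $\psi$, bounded by one, such that for every $R>0$ and all $\epsilon\le\epsilon_0(R)$,*

$$N_\psi(\epsilon)\ge c\Big(\frac1{\epsilon^2}+\frac{d(1/\epsilon)^{3/2}}{\epsilon\log^2(1/\epsilon)}\Big).$$

*Proof Sketch.* We choose $\psi$ so that a query reads one coordinate of a point in dimension $p\approx d(1/\epsilon)$. The two distributions are truncations of $\mathcal N(\pm\mu,2I+A)$, with $|\mu|^2\asymp\epsilon$. Their divergence changes by a factor of about three according to which eigenspace of $A$ contains $\mu$. Lemma 3, with $b\asymp\epsilon/p$, bounds the cost of deciding between the eigenspaces. Appendices B.1 and B.2 contain the complete proof. ∎

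Since a query here is a read of one input coordinate, the theorem also bounds the running time of every algorithm on these instances. This includes neural estimators and methods that learn their kernel.

**Corollary 2.** *Equation (2) holds for every $\tau$. Moreover:*

*(a) If $\tau$ has no atoms, then for small $\epsilon$,*

$$\frac{c\,\epsilon^{-5/2}}{\log^2(1/\epsilon)}\le\sup_\psi N_\psi(\epsilon)\le C\epsilon^{-5/2}.$$

*(b) If $\tau\{j\}\propto j^{-\alpha}$ for $j\ge1$, with $\alpha>1$, then $\sup_\psi N_\psi(\epsilon)=O(\epsilon^{-2})$ if and only if $\alpha\ge3/2$.*

*Proof.* Combine Theorem 1, for $r\asymp1/\epsilon$, with Theorem 2. In (b) we have $d(s)\asymp s^{1/\alpha}$, with constants depending on $\alpha$. So (5) is $O(r^2+r^{1+3/(2\alpha)})$, and Theorem 2 gives the same exponents. ∎

In case (a), the rate $m^{-1/2}$ therefore costs $m^{5/4}$ queries, and $O(m)$ queries give the rate $m^{-2/5}$. Both statements are sharp up to logarithms.

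### 7.2 Lower Bound for Training

**Theorem 3.** *Let $\psi$ be the feature map of Theorem 2, and let $\epsilon\le\epsilon_0(R)$. Suppose that an algorithm makes at most $N$ queries and returns a function $\hat f$ with $E\|\hat f-f^*\|^2\le\epsilon$ on every well-specified pair. Then $N\ge c\,d(1/\epsilon)^2/\epsilon$.*

The proof is in Appendix B.3. Without atoms the bound is $c\epsilon^{-3}$, and Lemma 1 attains it with $s\asymp1/\epsilon$ and $n=s^2$.

The theorem also limits variational lower bounds. If $\tilde f$ is $f$ clipped to $[-R,R]$, then

$$KL-\big(E_Pf-E_Qe^f+1\big)=E_Q\big[e^f-e^{f^*}-e^{f^*}(f-f^*)\big]\ge\tfrac12e^{-R}\|\tilde f-f^*\|^2.$$

So finding a discriminator that brings the bound of [2] within $\epsilon$ of the truth, in expectation, costs order $\epsilon^{-3}$. Estimating the truth to the same accuracy costs only $O(\epsilon^{-5/2})$.

## 8 Limitations, Discussion and Conclusion

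**Limitations:** We treat $R$ as fixed, and our constants grow exponentially with it. The upper bound assumes a bounded feature map that is fixed or learned from separate data. The lower bound concerns a worst-case feature map and uses instances whose dimension grows with $d(1/\epsilon)$. Particular kernels, such as those of fixed finite rank, can be cheaper. Theorem 2 counts feature evaluations, so it does not show that Corollary 1 is optimal when an exact kernel value has unit cost. We report no experiments.

**Discussion and Conclusion:** A bound on the RKHS norm makes KL estimation statistically reliable, but it does not permit optimal accuracy at linear cost. The worst-case price is a factor $m^{1/4}$, and (2) shows how this price falls as the feature distribution concentrates. Tightening a variational lower bound costs polynomially more in the worst case. The optimal method instead trains a few inaccurate discriminators and cancels their errors in the final score.

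## Appendix A: Error Analysis and Control

### A.1 Proof of Lemma 1

**Approximation.** Choose $g$ with $\|g\|_{L_2(\tau)}\le R$ whose associated function in $B_R$ is within squared distance $a+1/s$ of $f^*$. Put $\beta^\circ_w=\sqrt{\nu_w}\,g(w)/s$ and $\delta=z^\top\beta^\circ-f^*$. The function $z^\top\beta^\circ=s^{-1}\sum_kg(w_k)\psi(\cdot,w_k)$ is an unbiased Monte Carlo average with pointwise variance at most $R^2/s$. Hence

$$E|\beta^\circ|^2\le R^2/s,\qquad E\|\delta\|^2\le C(1/s+a).\tag{6}$$

We now condition on the features until the last step. Note that $D\le s\le n$.

**The linear part.** Let $H=E_P[zz^\top]+I$ and $\tilde z=H^{-1/2}z$. Then $|\tilde z|^2\le s$. Under both $P$ and $Q$ we have $E\tilde z\tilde z^\top\preceq CI$, and hence $E|\tilde z|^4\le CsD$. Define

$$\zeta_i=\tilde z(X_i)-e^{f^*(Y_i)}\tilde z(Y_i),\qquad M_i=e^{f^*(Y_i)}\tilde z(Y_i)\tilde z(Y_i)^\top-E_P[\tilde z\tilde z^\top].$$

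The pairs $(\zeta_i,M_i)$ are i.i.d. and centered, and

$$|\zeta_i|\le C\sqrt s,\qquad E\zeta_i\zeta_i^\top\preceq CI,\qquad \|M_i\|_{\rm op}\le Cs,\qquad EM_i^2\preceq CsI.\tag{7}$$

Let $\bar\zeta$ and $\bar M$ be their averages. Set $u=\tilde z^\top\bar\zeta$ and $v=f_s-f^*-u$.

We have $E_P[uh]=(E_P[h\tilde z])^\top\bar\zeta$, and $|E_P[h\tilde z]|\le C\|h\|$ by Cauchy–Schwarz. This proves (i). Also $E\|u\|^2\le CE|\bar\zeta|^2\le CD/n$, which gives (ii).

For a fixed vector $\omega$, independence and (7) give

$$E(\omega^\top\bar\zeta)^4\le\frac{3\big(E(\omega^\top\zeta_1)^2\big)^2}{n^2}+\frac{E(\omega^\top\zeta_1)^4}{n^3}\le\frac{C|\omega|^4}{n^2}.$$

It follows that

$$E\|u\|_4^4\le CsD/n^2,\qquad E\,u(Y_i)^4\le CsD/n^2.\tag{8}$$

For the second bound, separate the $i$-th summand of $\bar\zeta$. Its contribution to $u(Y_i)$ is at most $C|\tilde z(Y_i)|\sqrt s/n\le C|\tilde z(Y_i)|/\sqrt n$ in absolute value. The other summands are independent of $Y_i$.

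**The empirical Hessian.** We claim that

$$E|\bar M\bar\zeta|^2\le CsD/n^2.\tag{9}$$

Write $n^2\bar M\bar\zeta=\sum_{i\ne j}M_i\zeta_j+\sum_iM_i\zeta_i$. Two terms of the first sum are uncorrelated unless they have the same set of indices. Its second moment is thus at most $2n^2E|M_1\zeta_2|^2\le Cn^2sD$.

The second sum has second moment at most $n^2|EM_1\zeta_1|^2+nE|M_1\zeta_1|^2$. For every unit vector $\omega$,

$$(\omega^\top EM_1\zeta_1)^2\le E|M_1\omega|^2\,E|\zeta_1|^2\le CsD.$$

Finally, $E|M_1\zeta_1|^2\le Cs^2D\le CnsD$. This proves (9).

The matrix Bernstein inequality [21, Theorem 1.4] applies to independent, centered, symmetric $D\times D$ matrices with $\|M_i\|_{\rm op}\le B$ and $\|\sum_iEM_i^2\|_{\rm op}\le\sigma^2$. It gives

$$\Pr\Big(\Big\|\sum_iM_i\Big\|_{\rm op}\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{\sigma^2+Bt/3}\Big).$$

So the event $\mathcal E=\{\|\bar M\|_{\rm op}\le1/2\}$ fails with probability at most $2se^{-cn/s}\le2se^{-cs^{1/4}}$. By definition,

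$$\frac1n\sum_ie^{f^*(Y_i)}\tilde z(Y_i)\tilde z(Y_i)^\top+H^{-1}=I+\bar M.\tag{10}$$

On $\mathcal E$ we therefore have $\nabla^2\mathcal L(\beta)\succeq cH$ for every $\beta$, and $n^{-1}\sum_i\tilde z(Y_i)\tilde z(Y_i)^\top\preceq CI$.

**The remainder.** Let $\beta^1=\beta^\circ+H^{-1/2}\bar\zeta$, so that $z^\top\beta^1=f^*+\delta+u$. Since $\Phi''$ and $\Phi'''$ are bounded,

$$\Phi'(f^*+\delta+u)=e^{f^*}(1+u)+\rho,\qquad|\rho|\le C(|\delta|+u^2).$$

Substituting this into the gradient of (3) and using (10),

$$H^{-1/2}\nabla\mathcal L(\beta^1)=\bar M\bar\zeta+H^{-1/2}\beta^\circ+\frac1n\sum_i\rho(Y_i)\tilde z(Y_i).$$

On $\mathcal E$, the last term has squared norm at most $Cn^{-1}\sum_i\rho(Y_i)^2$. On the same event, strong convexity gives

$$|H^{1/2}(\hat\beta-\beta^1)|\le C\,|H^{-1/2}\nabla\mathcal L(\beta^1)|.$$

Since $v=\delta+z^\top(\hat\beta-\beta^1)$, the bounds (8) and (9) yield

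$$E\big[\|v\|^2\mathbf 1_{\mathcal E}\big]\le C\big(\|\delta\|^2+|\beta^\circ|^2+sD/n^2\big).$$

On every outcome, $|\hat\beta|\le|\nabla\mathcal L(0)|\le2\sqrt s$ and $|u|\le Cs$, so $|v|\le Cs$. The complement of $\mathcal E$ thus contributes at most $Cs^3e^{-cs^{1/4}}\le C/s$. Averaging over the features, with (6), (8) and $ED\le d(s)$, proves (iii). ∎

### A.2 Proof of Corollary 1

The proof of Theorem 1 uses only three properties of $z$: the bound $|z|^2\le s$, the bound on its dimension and cost, and (6). We verify them with $d(s)=s$ for Nyström features.

Draw fresh landmarks $Y'_1,\dots,Y'_s\sim Q$ and compute their Gram matrix $G$. With $G^+$ the pseudoinverse, put

$$z(x)=\sqrt s\,(G^+)^{1/2}\big(K(x,Y'_k)\big)_{k\le s}.$$

Let $\Pi_k$ be the orthogonal projection in the RKHS $\mathcal H$ onto the span of $K(\cdot,Y'_1),\dots,K(\cdot,Y'_k)$, with $\Pi_0=0$. Then $|z(x)|^2=s\|\Pi_sK(\cdot,x)\|_{\mathcal H}^2\le s$.

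Since $\Pi_{k+1}f^*$ interpolates $f^*$ at $Y'_{k+1}$,

$$\big|(f^*-\Pi_kf^*)(Y'_{k+1})\big|^2\le\|\Pi_{k+1}f^*-\Pi_kf^*\|_{\mathcal H}^2.$$

The right sides sum to at most $R^2$, and $Y'_{k+1}$ is independent of $\Pi_k$. By Jensen's inequality, $h=s^{-1}\sum_{k<s}\Pi_kf^*$ satisfies $E\|h-f^*\|^2\le R^2/s$.

This function lies in the range of $\Pi_s$ and has RKHS norm at most $R$. Hence $h=z^\top\beta^\circ$ with $|\beta^\circ|^2\le R^2/s$, which gives (6). Each feature vector costs $s$ kernel evaluations, and all the Gram matrices together cost $O(r^2)$. Take $r\asymp\sqrt m$. ∎

## Appendix B: Optimality of the Estimate

### B.1 The Feature Map

Call a pair of positive integers $(s,p)$ *admissible* if $\mathcal W$ contains disjoint measurable sets $W_1,\dots,W_p$, each of mass at least $1/s$. Every pair $(s,1)$ is admissible.

So is every pair with $p\le d(s)/2$. To see this, suppose that $k$ atoms have mass at least $1/s$ and that the remaining mass is $t$. Then $d(s)=k+st$. Each of the $k$ atoms supplies one set. The remainder consists of lighter atoms and a non-atomic part, so we can remove $\lfloor st/2\rfloor$ further sets, each with mass in $[1/s,2/s]$.

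Let $\mathcal X$ be a disjoint union of cubes $[-1,1]^p$, one for each admissible pair. On the cube $(s,p)$, set $\psi(x,w)=x_j$ for $w\in W_j$, and $\psi(x,w)=0$ for all other $w$. A query reads at most one coordinate.

Taking $g=\theta_j/\tau(W_j)$ on $W_j$, and zero elsewhere, shows that

$$s|\theta|^2\le R^2\quad\Longrightarrow\quad x\mapsto\theta^\top x\ \text{ agrees on this cube with a member of }B_R.\tag{11}$$

Each family of instances below is supported on one cube, which may be revealed to the algorithm.

### B.2 Proof of Theorem 2

Consider an estimator that makes at most $N$ queries and has error at most $\epsilon$ with probability at least $3/4$. It suffices to bound $N$ by each of the two terms separately. Throughout, $\epsilon$ is small in terms of $R$.

**The first term.** On the cube $(1,1)$, let $P(x)\propto e^{\theta x/2}$ and $Q(x)\propto e^{-\theta x/2}$ for $x=\pm1$. Then $f^*(x)=\theta x$ and $KL=\theta\tanh(\theta/2)$.

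For a suitable $C$, the choices $\theta=R/2$ and $\theta=R/2+C\epsilon$ are well specified, and their divergences differ by more than $2\epsilon$. The two laws of the query transcript must therefore be at total variation distance at least $1/2$. Each newly queried sample adds $O(\epsilon^2)$ to their relative entropy. Pinsker's inequality gives $N\ge c\epsilon^{-2}$. The same argument shows that $c\epsilon^{-2}$ samples are necessary.

**Parameters for the second term.** Put

$$\Lambda=1+\sqrt{60\log(1/\epsilon)},\qquad s=\Big\lfloor\frac{R^2}{18\Lambda^2\epsilon}\Big\rfloor.$$

Then $s\le1/\epsilon$, and so

$$d(s)\ge s\epsilon\,d(1/\epsilon)\ge\frac{c\,d(1/\epsilon)}{\log(1/\epsilon)}.\tag{12}$$

Let $p_0$ be a large absolute constant. If $d(s)<4p_0$, then (12) shows that the first term of the theorem dominates, and we are done. Otherwise, let $p$ be the largest power of two not exceeding $d(s)/2$. Then $p\ge d(s)/4\ge p_0$. We may also assume $N\le\epsilon^{-3}$, since the claimed bound is smaller than this.

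Set $b=4\epsilon/p$ and $\Sigma=2I+A$. Under either prior $\pi_{\pm1}$, the variable $|\mu|^2/(4\epsilon)$ is an average of $p/2$ independent squared standard Gaussians. For $p_0$ large enough, with probability at least $0.99$,

$$3.6\,\epsilon\le|\mu|^2\le4.4\,\epsilon.\tag{13}$$

**The instances.** Fix $\mu$ satisfying (13), and let $Z\sim\mathcal N(\mu,\Sigma)$. Let $P_\mu$ be the law of $Z/\Lambda$ conditioned on $Z\in[-\Lambda,\Lambda]^p$, placed on the cube $(s,p)$. Let $Q_\mu=P_{-\mu}$.

By symmetry the two normalizing constants agree. Hence $f^*(x)=\theta^\top x$ with $\theta=2\Lambda\Sigma^{-1}\mu$. Since $\Sigma\succeq I$, we have $|\theta|^2\le18\Lambda^2\epsilon$. By (11), the pair is well specified.

Each coordinate of $Z$ has variance at most 3 and mean at most 1 in absolute value. The conditioning therefore removes probability $\eta\le2p\epsilon^{10}\le2\epsilon^9$.

The divergence is the conditional mean of $2\mu^\top\Sigma^{-1}Z$, a variable whose unconditional standard deviation is at most 1. By Cauchy–Schwarz,

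$$\big|KL-2\mu^\top\Sigma^{-1}\mu\big|\le\frac{\sqrt\eta}{1-\eta}\le\epsilon.$$

Under $\pi_{-1}$ we have $\Sigma\mu=\mu$, so $KL\ge6.2\,\epsilon$. Under $\pi_1$ we have $\Sigma\mu=3\mu$, so $KL\le3.94\,\epsilon$. Whenever (13) holds, comparing the estimate with $5\epsilon$ thus identifies the eigenspace with probability at least $3/4$.

**Reduction to Lemma 3.** Run the same test on unconditioned Gaussian samples, divided by $\Lambda$ and clipped coordinatewise to $[-1,1]$. The samples are i.i.d., so we may assume that only the first $N$ in each stream are queried. Under (13), the acceptance probability then changes by at most $2N\eta\le0.01$. The acceptance probabilities under the two priors therefore differ by at least $0.4$.

An unconditioned sample can be written as $\pm(\mu+\xi)+\xi'$, where $\xi\sim\mathcal N(0,I)$ and $\xi'\sim\mathcal N(0,I+A)$ are independent. A simulator can draw $\xi'$ for each sample without knowing $\mu$. It answers each new coordinate query with one observation of the kind allowed in Lemma 3, and repeated queries from memory. The lemma gives

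$$0.4\le C\,\frac{\epsilon N}p\sqrt{\frac{\log p}p}.$$

Thus $N\ge c\,p^{3/2}/(\epsilon\sqrt{\log p})$. The bounds $d(s)/4\le p\le1/\epsilon$ and (12) complete the proof. ∎

### B.3 Proof of Theorem 3

Let $s=\lfloor e^{-R}R^2/(5\epsilon)\rfloor\le1/\epsilon$ and $p=\max\{1,\lfloor d(s)/2\rfloor\}$. The pair $(s,p)$ is admissible, and $p\ge d(s)/4\ge c\,d(1/\epsilon)$.

Put $\kappa=R/\sqrt{sp}$, and draw $\theta$ uniformly from $\{\pm\kappa\}^p$. On $\{\pm1\}^p$, let $P(x)\propto e^{\theta^\top x/2}$ and $Q(x)\propto e^{-\theta^\top x/2}$. Then $f^*(x)=\theta^\top x$, and the pair is well specified by (11). In particular $|f^*|\le R$, so $Q$ has density at least $e^{-R}$ with respect to the uniform measure.

Guess the sign of $\theta_j$ from the Fourier coefficient of $x_j$ in $\hat f$. By Parseval's identity, $\|\hat f-f^*\|^2$ is at least $e^{-R}\kappa^2$ times the number of wrong guesses.

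Let $N_j$ count the queries to coordinate $j$. The coordinates are independent under both $P$ and $Q$. By the chain rule, flipping $\theta_j$ changes the law of the transcript by relative entropy at most $C\kappa^2E_\theta N_j$. Pair each $\theta$ with its flip, and apply Pinsker's and Jensen's inequalities. The expected number of wrong guesses is at least

$$\frac12\sum_{j=1}^p\Big(1-C\kappa\sqrt{EN_j}\Big)\ge\frac p2\Big(1-C\kappa\sqrt{N/p}\Big).$$

If $N\le cp/\kappa^2$ for a small enough $c$, this is at least $p/4$. The average risk is then at least $e^{-R}R^2/(4s)>\epsilon$, a contradiction. Therefore

$$N>\frac{cp}{\kappa^2}=\frac{c\,sp^2}{R^2},$$

which is at least a constant times $d(1/\epsilon)^2/\epsilon$. ∎
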